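\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{The query complexity of building an antimatroid\\ with a fallible expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Knowledge Space Theory, an antimatroid (a learning space) on $n$ elements is built by asking an expert whether given Horn rules hold. We study how many such queries are needed. Rules of any size may be asked, queries may be repeated, and at most $e$ answers in total are wrong, where $e$ is known.
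Let $m$ be the number of critical rules of the antimatroid, and let $p$ be the number of leaves of a forest formed by its base. We show that every always-correct algorithm needs $(e+1)(m+p)$ queries on every antimatroid. We present a deterministic algorithm that asks $O(nm+(e+1)(m+p))$ queries, and we prove that the best possible competitive ratio is $\Theta(1+n/(e+1))$.
The algorithm runs in time polynomial in $n$, $m+p$ and $e$ given an NP oracle.
With error-free membership and equivalence oracles, the same technique learns any antimatroid in polynomial time from at most $3nm$ membership queries and $m+1$ equivalence queries.
\end{abstract}

\begin{quote}
{\bf Keywords:} Antimatroids; Horn rules; Learning spaces; QUERY algorithm; Exact learning; Competitive ratio
\end{quote}

\section{Introduction}

An {\em antimatroid} on a set $Q$ of $n$ elements is a family $\cL$ of subsets of $Q$, called {\em states}, such that $\emptyset$ is a state, the union of two states is a state, and every nonempty state has an element whose removal leaves a state. It is {\em proper} if $Q\in\cL$.
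Knowledge Space Theory uses antimatroids, under the name of {\em learning spaces}, to describe which sets of problems a student may have mastered~\cite{FD}.

Before a learning space can be used, it has to be built. A {\em rule} is a pair $(A,q)$ with $A\subseteq Q$ and $q\in Q\setminus A$. It {\em rejects} the sets that contain $q$ and are disjoint from $A$. It is an {\em implicate} of a family if it rejects no member. The QUERY algorithm~\cite{K93,KD} presents rules to a teacher, who says whether each is an implicate, that is, whether a student who fails all of $A$ will fail $q$.
This algorithm produces a union-closed family. Falmagne and Doignon~\cite[p.~335]{FD} asked whether it can be developed to produce a learning space, assuming that the expert follows one except for errors.

For a set $\cR$ of rules, let $\cK(\cR)$ be the family of sets rejected by no rule of $\cR$. It contains a largest antimatroid $\cA(\cR)$~\cite{D14}. Yoshikawa, Hirai, and Makino~\cite{YHM} showed how to compute with $\cA(\cR)$, and obtained a revised QUERY algorithm that saved about $30\%$ of the queries in experiments with $n=10$. They left open the design of a learning algorithm for antimatroids with a theoretical guarantee of efficiency. They also pointed out that the standard algorithms for Horn formulas rely on equivalence queries, which a teacher cannot answer.

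This paper studies the number of queries needed for the following problem.
\begin{description}
\item[Identification problem]\ 
\begin{description}
\item[\rm Input:] A set $Q$, an integer $e\ge0$, and an expert who says whether a rule is an implicate of an unknown antimatroid $\cL$ on $Q$. A query may be repeated. At most $e$ answers, counted with repetition, are wrong.
\item[\rm Task:] Find a set $\cR$ of rules with $\cA(\cR)=\cL$.
\end{description}
\end{description}
An {\em identification algorithm} must solve this problem for all $\cL$ and all such experts. A randomized one must do so with probability at least $2/3$.

Two parameters govern the answer. The first is the number $m$ of {\em critical rules} of $\cL$, which is the least size of a set $\cR$ with $\cA(\cR)=\cL$~\cite{KL,YHM}. For the second, call a state a {\em base state} if exactly one of its elements can be removed to leave a state. Call a base state a {\em leaf} if adding one element to it never gives a base state. Let $p$ be the number of leaves.
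We begin with the exact cost of confirming a correct guess.

\begin{thm}\label{thm:verify}
For every antimatroid $\cL$, the least number of queries whose correct answers fit no other antimatroid is $m+p$. Every deterministic identification algorithm asks at least $(e+1)(m+p)$ queries when the expert follows $\cL$ and happens to make no error. Every randomized one asks at least a third of this number in expectation.
\end{thm}

Our main result is that finding $\cL$ costs at most a constant times this number, plus a term that depends on neither $p$ nor $e$.

\begin{thm}\label{thm:main}
There is a deterministic identification algorithm that asks at most
\[
5nm+21(e+1)(m+p)
\]
queries. For $e=0$, at most $(3n+1)m+4p$ queries suffice. The algorithm is not told $m$ or $p$. Given an NP oracle, it runs in time polynomial in $n$, $m+p$, and $e$.
\end{thm}

Some such oracle is needed unless $\mathrm{P}=\mathrm{NP}$; see Remark~\ref{rem:np}. The term $nm$ is also needed, even for antimatroids that are cheap to confirm.

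\begin{thm}\label{thm:lower}
Let $2n\le N\le 2^{n/5}$. Every identification algorithm, even a randomized one with $e=0$, asks $\Omega(nN)$ queries in expectation on some proper antimatroid with $m\le N$ and $p\le N$.
\end{thm}

The {\em competitive ratio} of an algorithm is the maximum, over all antimatroids and experts, of its expected number of queries divided by $(e+1)(m+p)$. The three theorems together give the following.

\begin{cor}
The best competitive ratio of an identification algorithm, deterministic or randomized, is $\Theta(1+n/(e+1))$. For $e\ge n$, the algorithm of Theorem~\ref{thm:main} is optimal up to a constant factor on every antimatroid.
\end{cor}

For comparison, the competitive ratios of the original QUERY, and of the revised QUERY with smaller rules asked first, are exponential in $n$ for $e=0$ (Section~\ref{sec:appl}).
When there are few leaves, a second algorithm improves on Theorem~\ref{thm:main}.

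\begin{thm}\label{thm:dual}
For $e=0$ and $n\ge2$, there is a deterministic identification algorithm that asks $m+O(np\log n)$ queries.
\end{thm}

Finally, it was suggested in~\cite[Section 5]{YHM} that hypotheses of the form $\cA(\cR)$ might lead to better guarantees in Angluin's model~\cite{A88}. We confirm this.

\begin{thm}\label{thm:eq}
With error-free membership and equivalence oracles, every antimatroid can be learned in time polynomial in $n$ and $m$, using at most $3nm$ membership queries and $m+1$ equivalence queries of the form $\cA(\cR)$. For $2n\le N\le2^{n/5}$, every deterministic learner of the antimatroids with $m\le N$ needs $\Omega(nN)$ queries in total in the worst case.
\end{thm}

\paragraph{Related work.}
If all rules have the same conclusion $q$, the problem is that of learning a monotone Boolean function. For this case, the error-free form of Theorem~\ref{thm:verify} is classical, and Gainanov~\cite{G84} gave an algorithm with competitive ratio $O(n)$; see also~\cite{A88}. Kurz~\cite{Ku} studied this ratio and proved a logarithmic lower bound. We take from these works the plan of turning each counterexample into an extremal one. For antimatroids the lattice in which one has to climb is itself unknown, and a direct climb can take $\Theta(n^2)$ queries. Moreover, the base can be $\Theta(n)$ times as large as the set of leaves.

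Angluin, Frazier, and Pitt~\cite{AFP} learn a Horn formula with $s$ clauses from $O(ns)$ equivalence queries and $O(ns^2)$ membership queries, and Frazier and Pitt~\cite{FP} treat entailment queries. For an antimatroid we have $s\ge m$, and $s$ can be exponential in $m$ (Proposition~\ref{prop:gap}). Our drafts in Section~\ref{sec:rule} resemble the list of counterexamples in~\cite{AFP}, but the entry to be refined is located without any query.

The quantity in the first sentence of Theorem~\ref{thm:verify} is the size of a smallest teaching set~\cite{GK}. Adding or removing a single state of a learning space was studied by Eppstein~\cite{E08}; see also~\cite[Chapter 16]{FD}. Our error model is the one used for searching with lies~\cite{RMKWS}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects basic facts and proves Theorem~\ref{thm:verify}. Section~\ref{sec:algo} presents the algorithms, and Section~\ref{sec:lower} proves the remaining lower bounds. Section~\ref{sec:appl} compares our results with the QUERY algorithms and gives an approximate version that runs in polynomial time. Section~\ref{sec:concl} lists open problems.

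\section{Preliminaries}\label{sec:prelim}

We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. Let $\cL$ be an antimatroid. The {\em interior} $Y^\circ$ of a set $Y$ is the largest state contained in $Y$. Thus $(A,q)$ is an implicate if and only if $q\notin(Q\setminus A)^\circ$. The {\em outer fringe} of a state $X$ is $X^\cO:=\{x\notin X\mid X+x\in\cL\}$.

An ordering of a state is {\em feasible} if all its initial segments are states. Every state has a feasible ordering. The states of $\cA(\cR)$ are the sets that can be ordered so that, for each $(A,q)\in\cR$, any occurrence of $q$ is preceded by an element of $A$. These are exactly the feasible orderings, and one can be found in linear time~\cite{YHM}.

The following facts hold for states $X$ and $Y$. The first two follow from union-closedness, and the third follows from the first.
\begin{itemize}
\item[(F1)] If $x$ is the first element outside $Y$ in a feasible ordering of $X$, then $Y+x\in\cL$.
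\item[(F2)] If $X\subseteq Y$ and $X+q\in\cL$, then $Y+q\in\cL$.
\item[(F3)] $(Q\setminus X^\cO)^\circ=X$.
\end{itemize}

\subsection{Critical rules and the base forest}

The facts in this subsection are standard or easy consequences of standard ones; see~\cite{KLS}.
A pair $(S,q)$ is {\em blocked} if $S\in\cL$ and $S+q\notin\cL$. It is {\em maximal} if $(S',q)$ is blocked for no $S'\supsetneq S$. By (F1) and (F2), a blocked pair $(S,q)$ is maximal if and only if
\begin{equation}\label{eq:max}
S+z+q\in\cL\quad\text{for all }z\in S^\cO.
\end{equation}
In this case $(S^\cO,q)$ is a {\em critical rule}. By (F3), this rule is an implicate and determines $S$. For a proper antimatroid, these rules correspond to the critical circuits of Korte and Lov\'asz~\cite{KL}. An element $q$ that lies in no state has the single critical rule $(\emptyset,q)$.

If $(X,q)$ is blocked, then $X+q$ is rejected by the critical rule of every maximal blocked pair $(S,q)$ with $S\supseteq X$. Any antimatroid strictly larger than $\cL$ contains such a set $X+q$. Hence $\cA(\cR^*)=\cL$ for the set $\cR^*$ of critical rules.

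The unique removable element of a base state is its {\em endpoint}.

\begin{lem}\label{lem:base}
\begin{itemize}
\item[\rm(1)] The base states with endpoint $q$ are the minimal states containing $q$. In particular, every state is a union of base states.
\item[\rm(2)] Let $B$ be a base state with endpoint $a$, and let $x\in B^\cO$. Then $B+x$ is a base state if and only if $B-a+x\notin\cL$.
\end{itemize}
\end{lem}
\begin{proof}
(1) From a minimal state containing $q$, only $q$ can be removed. Conversely, let $B$ be a base state with endpoint $q$. By (F1), any state $X\subsetneq B$ can be extended to $B$ one element at a time. The last element added is $q$, so $q\notin X$.

(2) If $B-a+x\in\cL$, then both $a$ and $x$ can be removed from $B+x$. Conversely, suppose that $B+x$ is not a base state. By (1), it properly contains a base state $B'$ with endpoint $x$. The state $B'-x$ is properly contained in $B$, and so misses $a$. Hence $B-a+x=(B-a)\cup B'\in\cL$.
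\end{proof}

If $B$ and $B+x\neq B$ are base states, then $B+x$ is a {\em child} of $B$. A base state has at most one parent, so this relation defines a rooted forest, the {\em base forest}. It has $p$ leaves. An antimatroid contained in $\cL$ that contains a base state of $\cL$ must also contain its parent, and hence all its ancestors.

For each element $q$, either $\{q\}$ is a root of the base forest, or $q$ is the conclusion of a critical rule. Therefore
\begin{equation}\label{eq:n}
n\le m+p.
\end{equation}

\subsection{Confirming an antimatroid}

The {\em neighbors} of $\cL$ are the $m$ families $\cL\cup\{S+q\}$, where $(S,q)$ is a maximal blocked pair, and the $p$ families $\cL\setminus\{B\}$, where $B$ is a leaf. A query {\em separates} two families if it is an implicate of exactly one of them.

\begin{lem}\label{lem:neighbor}
The neighbors of $\cL$ are $m+p$ distinct antimatroids, and each query separates $\cL$ from at most one of them.
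\end{lem}
\begin{proof}
Let $(S,q)$ be a maximal blocked pair. A state $X\not\subseteq S$ contains some $z\in S^\cO$ by (F1). Then $X\cup(S+q)=X\cup(S+z+q)\in\cL$ by \eqref{eq:max}. Thus $\cL\cup\{S+q\}$ is an antimatroid, and it determines $S=(S+q)^\circ$. A leaf $B$ is not a union of smaller states. Since $B$ has no child, every state $B+x\ne B$ has a removable element other than $x$. Thus $\cL\setminus\{B\}$ is an antimatroid.

Consider a query $(A,r)$ and put $Y:=Q\setminus A$. Adding $S+q$ to $\cL$ can change the interior of $Y$ only from $S$ to $S+q$. Removing a leaf $B$ with endpoint $q$ can change it only from $B$ to $B-q$. In both cases the answer changes only if $r=q$. So the only neighbor that the query can separate from $\cL$ is $\cL\cup\{Y^\circ+r\}$ if $r\notin Y^\circ$, and $\cL\setminus\{Y^\circ\}$ otherwise.
\end{proof}

If $\cL=\cA(\cR)$, then each neighbor $\cL\cup\{S+q\}$ is separated from $\cL$ by a rule of $\cR$. This recovers the inequality $m\le|\cR|$ of~\cite{YHM}.

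\begin{proof}[Proof of Theorem~\ref{thm:verify}]
By Lemma~\ref{lem:neighbor}, $m+p$ queries are necessary. To see that they suffice, ask the critical rules, and ask $(Q\setminus B,q)$ for each leaf $B$ with endpoint $q$. Let $\cL'$ be an antimatroid giving the same answers as $\cL$. Then $\cL'\subseteq\cA(\cR^*)=\cL$. Each leaf $B$ contains a state of $\cL'$ that contains its endpoint, and this state is $B$ by Lemma~\ref{lem:base}~(1). So $\cL'$ contains all leaves, hence all base states, hence all of $\cL$.

Next, run an identification algorithm with an expert who follows $\cL$ without error. Suppose that at most $e$ of the queries separate $\cL$ from a neighbor $\cL'$. Then the same run occurs with the expert who follows $\cL'$ but errs on the first $e$ separating queries. For a deterministic algorithm this is impossible. For a randomized one, the probability that this happens and the output is $\cL$ is at most $1/3$. Hence, with probability at least $1/3$, more than $e$ queries separate $\cL$ from $\cL'$. Summing over the neighbors completes the proof.
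\end{proof}

\begin{ex}
Let $Q=\{0,1,2,3\}$, and let $\cL$ be given by the critical rules $(\{0,2\},1)$ and $(\{1,3\},0)$, as in~\cite[Section 4]{YHM}. The base forest consists of the chains $\{2\},\{1,2\},\{0,1,2\}$ and $\{3\},\{0,3\},\{0,1,3\}$. So $m=p=2$. The antimatroid is confirmed by ``yes'' to the two critical rules and ``no'' to $(\{3\},0)$ and $(\{2\},1)$.
\end{ex}

\section{Algorithms}\label{sec:algo}

For $q\notin X$, to {\em probe} $(X,q)$ is to ask the query $(Q\setminus(X+q),q)$. The probe {\em succeeds} if the answer is ``no'', which means $q\in(X+q)^\circ$. If $X$ is a state, this is equivalent to $X+q\in\cL$. We assume $e=0$ except in Section~\ref{sec:errors}.

The main algorithm maintains a set $\cP$ of implicates of $\cL$, initially empty, and the hypothesis $\cH:=\cA(\cP)$. Thus $\cH$ shrinks over time and always contains $\cL$. A {\em counterexample} is a member of $\cH\setminus\cL$. Unless $\cH$ is mentioned, states, interiors, and fringes refer to $\cL$.

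\subsection{Finding a critical rule}\label{sec:rule}

To enlarge a blocked pair to a maximal one, we repeatedly look for an element that can be added to the current state. Only $O(n)$ of the tests involved have a positive result, but $\Theta(n^2)$ may have a negative one. We show that all negative results, over the entire run, can be obtained from $nm$ probes.

We keep a collection of unfinished critical rules, initially empty. A {\em draft} is a triple $(q,S,Z)$, where $S$ and $Z$ are disjoint subsets of $Q-q$. Drafts will satisfy:
\begin{itemize}
\item[(D)] $(S,q)$ is blocked, and $S+z+q\in\cL$ for all $z\in Z$.
\end{itemize}

\begin{algo}[$\textsc{Test}(X,q)$]\ \\
{\bf Input:} A state $X$ with a feasible ordering, and $q\notin X$.\\
{\bf Output:} YES if $X+q\in\cL$, and NO otherwise.
\begin{enumerate}
\item Choose a draft $(q,S,Z)$ with $Z\cap X=\emptyset$. If there is none, go to step 4.
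\item If $X\subseteq S$, return NO.
\item Let $x$ be the first element of $X$ outside $S$. Probe $(S+x,q)$. Add $x$ to $Z$ if the probe succeeds, and to $S$ otherwise. Go to step 1.
\item Probe $(X,q)$. If the probe succeeds, return YES. Otherwise create the draft $(q,X,\emptyset)$ and return NO.
\end{enumerate}
\end{algo}

\begin{lem}\label{lem:test}
\textsc{Test} is correct. Any sequence of calls creates at most $m$ drafts, and uses at most $nm$ probes in addition to one probe for each YES.
\end{lem}
\begin{proof}
In step 3, $S+x$ is a state by (F1). Hence (D) is maintained, by union-closedness. The answer in step 2 is correct by (F2).

At the end of the sequence, choose for each draft $(q,S,Z)$ a maximal blocked pair $(S^*,q)$ with $S^*\supseteq S$. Then $S^*\cap Z=\emptyset$, because $z\in S^*\cap Z$ would give $S^*+q=S^*\cup(S+z+q)\in\cL$. Any later draft for the same $q$ was created from a set that meets $Z$, so it receives a different pair. Hence there are at most $m$ drafts. Each takes one probe to create and at most $n-1$ probes in step 3.
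\end{proof}

\begin{algo}[$\textsc{Repair}(Y)$]\ \\
{\bf Input:} A counterexample $Y$.
\begin{enumerate}
\item Take an ordering $y_1,y_2,\ldots$ of $Y$ that is feasible in $\cH$. Call $\textsc{Test}(\{y_1,\ldots,y_{i-1}\},y_i)$ for $i=1,2,\ldots$ until the result is NO. Let $(S,q)$ be the last pair tested, and let $Z\leftarrow\emptyset$.
\item Call $\textsc{Test}(S,x)$ for the elements $x\notin(S\cup Z)+q$ until the result is YES. If all results are NO, go to step 4.
\item Add $x$ to $Z$ if $\textsc{Test}(S+x,q)$ returns YES, and append $x$ to $S$ otherwise. Go to step 2.
\item Add $(Z,q)$ to $\cP$.
\end{enumerate}
\end{algo}

\begin{lem}\label{lem:repair}
Each call of \textsc{Repair} adds a new critical rule to $\cP$. All calls together use at most $(3n-2)m$ probes.
\end{lem}
\begin{proof}
Throughout steps 2 and 3, the triple $(q,S,Z)$ satisfies (D), and $Z\subseteq S^\cO$. In step 4 we have $Z=S^\cO$, so $(Z,q)$ is critical by \eqref{eq:max}. It rejects the initial segment $\{y_1,\ldots,y_i\}\in\cH$ found in step 1, so it is new. Hence there are at most $m$ calls. Each receives YES at most $2(n-1)$ times, and Lemma~\ref{lem:test} gives the bound.
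\end{proof}

This already proves the upper bound in Theorem~\ref{thm:eq}. Submit $\cH$ to the equivalence oracle, apply \textsc{Repair} to the counterexample, and repeat. Every probe $(X,q)$ above has $X\in\cL$, so it can be replaced by a membership query for $X+q$.

\subsection{Finding counterexamples}\label{sec:search}

We next remove the equivalence oracle. Let $B$ be a base state of $\cH$ with endpoint $q$. By Lemma~\ref{lem:base}~(1) and $\cL\subseteq\cH$, the probe $(B-q,q)$ succeeds if and only if $B\in\cL$. In that case $B$ is a base state of $\cL$ and of all later hypotheses, and its ancestors in $\cH$ belong to $\cL$. To {\em check} $B$ is to make this probe, and to call $\textsc{Repair}(B)$ if it fails.

Checking the leaves of $\cH$ in an arbitrary order is wasteful, since one new rule can give children to many leaves that have already been checked. We therefore treat the trees in order of the sizes of their roots, and go down each tree from one branching to the next.

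\begin{algo}[$\textsc{Descend}(C)$]\ 
\begin{enumerate}
\item Starting from $C$, move to the child in $\cH$ as long as there is exactly one. Let $T$ be the set reached. Check $T$. If the check fails, repeat this step.
\item While $T$ has a child in $\cH$ that has not passed a check, check such a child.
\item Call $\textsc{Descend}(C')$ for each child $C'$ of $T$ in $\cH$.
\end{enumerate}
\end{algo}

\begin{algo}[to identify an antimatroid]\label{algo:main}
For $k=1,\ldots,n$, perform the following two steps. Then return $\cP$.
\begin{enumerate}
\item While the base forest of $\cH$ has a root of size $k$ that has not passed a check, check such a root.
\item Call $\textsc{Descend}(C)$ for each root $C$ of size $k$.
\end{enumerate}
\end{algo}

A state of $\cL$ is {\em settled} if it has the same outer fringe in $\cH$ and in $\cL$. A settled state remains settled.

\begin{lem}\label{lem:settle}
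Let $B\in\cL$ be a base state of $\cH$ with endpoint $a$, and suppose that $B-a$ is settled. Then $B$ gains no children when $\cH$ shrinks. If all its children in $\cH$ belong to $\cL$, then $B$ is settled and has the same children in $\cH$ and in $\cL$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:base}~(2), the children of $B$ in any antimatroid between $\cL$ and $\cH$ are its members $B+x$ with $x\notin B\cup(B-a)^\cO$. For $x\in(B-a)^\cO$ we have $B+x\in\cL$ by (F2). Both assertions follow.
\end{proof}

The next proposition uses nothing about \textsc{Repair} except that it adds only implicates of $\cL$.

\begin{prop}\label{prop:search}
If at most $F$ checks fail, then Algorithm~\ref{algo:main} ends with $\cH=\cL$ after at most $4p+3F$ checks.
\end{prop}
\begin{proof}
Consider a call $\textsc{Descend}(C)$ in which $C$ satisfies the assumption of Lemma~\ref{lem:settle}. When step 1 ends, $T$ and all sets on the way from $C$ to $T$ belong to $\cL$. Apply the lemma to them in turn. Those before $T$ are settled and have exactly one child in $\cL$, and $T$ satisfies the assumption of the lemma. After step 2, $T$ is settled and has the same children in $\cH$ and in $\cL$. These children satisfy the assumption too. By induction, the call settles $C$ and all its descendants in $\cL$, and each of them lies on the way from $C'$ to $T'$ in exactly one recursive call $\textsc{Descend}(C')$, counting the call itself.

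We claim that, before round $k$, the families $\cH$ and $\cL$ have the same members of size less than $k$, and all base states of $\cL$ in trees with roots of size less than $k$ are settled. This is clear for $k=1$. Assume it for $k$, and let $X\in\cH$ have size $k$ after step 1 of round $k$.
If $X$ is not a base state of $\cH$, it is the union of two smaller members. If it is a root, it has passed a check. Otherwise its parent is a base state of $\cL$ of size $k-1$, which is settled. In all cases $X\in\cL$.
So all states of size $k-1$ are settled, and $\cH$ and $\cL$ have the same roots of size $k$. The previous paragraph applies to these roots, which proves the claim for $k+1$. In particular, $\cH=\cL$ at the end.

It remains to count. Exactly $p$ calls of \textsc{Descend} make no further call, so at most $p$ calls make two or more. Suppose that a call makes exactly one. At the end of its step 1, the number of children of $T$ was not one, so a check failed in its step 2. Hence there are at most $2p+F$ calls. A root or child that passes its check remains a root or child, and becomes the argument of a call. Thus each call accounts for at most two successful checks, those of $C$ and $T$. The total is at most $2(2p+F)+F$.
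\end{proof}

By Lemma~\ref{lem:repair} we may take $F=m$. The number of queries is then at most $(3n-2)m+4p+3m$, which is the bound of Theorem~\ref{thm:main} for $e=0$.

\subsection{Handling errors}\label{sec:errors}

Repeating every query would multiply the term $nm$ by $e+1$. Instead we accept some wrong probes and limit the damage done by each. Put $r:=\lfloor e/n\rfloor+1$. A {\em firm} query is repeated until one answer has occurred $e+1$ times, and a {\em quick} query until one answer has occurred $r$ times. That answer is the {\em outcome}. Firm outcomes are correct. The number $w$ of wrong quick outcomes satisfies
\[
w\le e/r<n.
\]

We make the probe of each check firm, and all probes inside \textsc{Test} and \textsc{Repair} quick. The sets passed to \textsc{Test} may now fail to be states. We add three safeguards.
\begin{itemize}
\item[(a)] In step 3 of \textsc{Test}, first probe $(S,x)$. In step 4, after creating a draft from $X$ with ordering $x_1,x_2,\ldots$, probe $(\{x_1,\ldots,x_{i-1}\},x_i)$ for every $i$. If one of these probes fails, delete the draft concerned and abandon the current call of \textsc{Repair}.
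\item[(b)] Abandon \textsc{Repair} if step 1 obtains no NO. Before step 4, probe $(S,x)$ for every $x\notin S\cup Z$, including $q$. For each such $x$, the current call has already obtained NO from $\textsc{Test}(S,x)$, on account of a draft $(x,S',Z')$ with $S'\supseteq S$. If the probe succeeds, delete that draft and abandon the call.
\item[(c)] In step 4 of \textsc{Repair}, ask $(Z,q)$ as a firm query, and add it to $\cP$ only if it is an implicate.
\end{itemize}
By (c), Proposition~\ref{prop:search} still applies.

We give each quick probe an {\em owner}. The probes in step 3 of \textsc{Test} and in (a) belong to the draft concerned. The probe in step 4 of \textsc{Test} belongs to the new draft if it fails, and to the current call of \textsc{Repair} if it succeeds. The probes in (b) belong to the call. A draft owns at most $2n$ probes, and a call owns at most $3n$. An owner is {\em spoiled} if one of its probes has a wrong outcome. At most $w$ owners are spoiled.

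\begin{lem}\label{lem:errors}
There are at most $m+w$ calls of \textsc{Repair}, and at most $m+2w$ drafts are created.
\end{lem}
\begin{proof}
By (a), a draft verifies with its own probes that its set $S$ is a state. Hence every unspoiled draft in use satisfies (D), whatever happens to other owners. Likewise, an unspoiled call passes to \textsc{Test} only states with feasible orderings, because every YES comes from a probe of its own.

We show that an unspoiled call either deletes a spoiled draft or adds a new critical rule. Its step 1 obtains a NO, since the firm check has shown $Y\notin\cL$.
It cannot delete an unspoiled draft in (a), because those probes succeed by feasibility of the ordering and (F1).
It cannot delete an unspoiled draft in (b), because $S+x\in\cL$ and $S\subseteq S'$ would contradict (D), by (F2).
Suppose that the call is not abandoned. Then its own probes show that $(S,q)$ is blocked, that $S^\cO=Z$, and that \eqref{eq:max} holds. As in Lemma~\ref{lem:repair}, $(Z,q)$ is a new critical rule.

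Thus every call that adds no new critical rule can be charged to a different spoiled owner. There are at most $w$ such calls, and at most $m$ others. Only the former delete drafts, so at most $w$ drafts are deleted. At most $w$ surviving drafts are spoiled. The counting argument of Lemma~\ref{lem:test} applies to the unspoiled surviving drafts, so there are at most $m$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:errors}, the number of quick queries is at most
\[
2n(m+2w)+3n(m+w)=5nm+7nw.
\]
By Proposition~\ref{prop:search} with $F=m+w$, the output is correct. The number of firm queries, including those in (c), is at most $4p+4(m+w)\le8(m+p)$, where we use $w<n$ and \eqref{eq:n}.

In each repeated query, the answers that differ from the outcome are no more numerous than the wrong answers. So the expert is asked at most
\begin{align*}
r(5nm+7nw)+8(e+1)(m+p)+e&\le5(n+e)m+7ne+8(e+1)(m+p)+e\\
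&\le5nm+21(e+1)(m+p)
\end{align*}
times, again by \eqref{eq:n}.

Membership in $\cH$ can be decided in linear time~\cite{YHM}. Hence base states, roots, and children can be recognized in polynomial time. The only step that needs the NP oracle is finding an unchecked root of size $k$.
\end{proof}

\begin{rem}\label{rem:np}
Babin~\cite{Ba} proved, in terms of complements, that it is coNP-complete to decide whether a given list is the set of base states of $\cK(\cR)$, even when $\cR$ is acyclic, so that $\cK(\cR)$ is an antimatroid. Suppose that a deterministic identification algorithm for $e=0$ ran in time polynomial in $n$ and $m+p$. Run it on $\cK(\cR)$. If the list is correct, then $m+p$ is at most $|\cR|$ plus the length of the list, so we may reject if the run is too long. Otherwise, by the proof of Lemma~\ref{lem:neighbor}, every leaf appears as $(Q\setminus A)^\circ$ for some query $(A,q)$. From these sets we obtain all base states and compare them with the list. This would give $\mathrm{P}=\mathrm{NP}$.
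\end{rem}

\subsection{Antimatroids with few leaves}

To prove Theorem~\ref{thm:dual}, we approach $\cL$ from inside. Say that $y$ is {\em reachable} in a set $W$ if $y\in W^\circ$. One query decides this.

\begin{lem}\label{lem:sort}
Given states $X\subseteq Y$, we can find with $O(n\log n)$ queries an ordering $y_1,y_2,\ldots$ of $Y\setminus X$ such that every $X\cup\{y_1,\ldots,y_i\}$ is a state.
\end{lem}
\begin{proof}
We use insertion sort. Keep a list $y_1,\ldots,y_k$, and let $U$ be the set of unlisted elements of $Y\setminus X$. We maintain that $y_i$ is reachable in $W_i:=X\cup U\cup\{y_1,\ldots,y_i\}$ for every $i$. When $U$ is empty, this gives the required ordering.

Any $y\in U$ is reachable in $W_k=Y$. Find by binary search the least $j\ge0$ such that $y$ is reachable in $W_j$, and insert $y$ after the first $j$ entries. Only the conditions for $i\le j$ need proof. Take a base state $B\subseteq W_i$ with endpoint $y_i$. The state $B-y_i$ lies in $W_{i-1}$, so it misses $y$ by the choice of $j$. Hence $y_i$ is reachable in $W_i-y$.
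\end{proof}

\begin{lem}\label{lem:explore}
Given a base state $B$ whose subtree has $p_B$ leaves, feasible orderings of all these leaves can be found with $O(np_B\log n)$ queries.
\end{lem}
\begin{proof}
Find a feasible ordering of $B$ by Lemma~\ref{lem:sort}. Its last element $a$ is the endpoint. With $O(n)$ queries, compute $D:=(B-a)^\cO-a$ and $Y:=(Q\setminus D)^\circ$. Order $Y\setminus B$ as $y_1,\ldots,y_k$ by Lemma~\ref{lem:sort}. Put $B_{-1}:=B-a$ and $B_i:=B\cup\{y_1,\ldots,y_i\}$ for $0\le i\le k$. For each $x\notin B$, find by binary search the least $t(x)$ with $B_{t(x)}+x\in\cL$, if there is one.

Let $j\ge0$ be largest such that $t(y_i)=i-1$ for $1\le i\le j$. By Lemma~\ref{lem:base}~(2), $B_0,\ldots,B_j$ are base states, and the children of $B_i$, for $0\le i\le j$, are the sets $B_i+x$ with $t(x)=i$. Report $B_j$ if it is a leaf. Recurse on all children of $B_0,\ldots,B_j$ other than $B_1,\ldots,B_j$.

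Suppose that $B_j$ has a child $B_j+x$. Then $x\notin D$, so $B_j+x\subseteq Y$ and $j<k$. The element $y:=y_{j+1}$ has $t(y)\ge0$ because $y\notin D$, and $t(y)<j$ by the choice of $j$. So we recurse on both $B_j+x$ and $B_{t(y)}+y$. Thus every call reports a leaf or makes at least two further calls. There are at most $2p_B$ calls, each using $O(n\log n)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $\cG\subseteq\cL$ be the antimatroid of all unions of initial segments of the orderings reported so far. Initially $\cG=\{\emptyset\}$. While $\cG$ has a critical rule $(A,q)$ that has not been answered ``yes'', ask it. When there is none, $\cL\subseteq\cG$, and we output the critical rules of $\cG$.

Suppose that the answer is ``yes''. Let $(S,q)$ be the corresponding maximal blocked pair of $\cG$, and let $S':=(Q\setminus A)^\circ\supseteq S$. In $\cL$, the pair $(S',q)$ is blocked and the outer fringe of $S'$ lies in $A$. For $z\in A$ we have $S+z,\,S+z+q\in\cG$, and hence $S'+z,\,S'+z+q\in\cL$. So $(A,q)$ is a critical rule of $\cL$. This case occurs at most $m$ times.

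Suppose that the answer is ``no''. Deleting elements of $Q\setminus A$ greedily, we find with at most $n$ queries a minimal set $B$ in which $q$ is reachable. It is a base state of $\cL$. Apply Lemma~\ref{lem:explore} to it. Since $(A,q)$ rejects $B$, neither $B$ nor any of its descendants was in $\cG$. Thus all reported leaves are new, and this case costs $O(np\log n)$ queries in total.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We construct many antimatroids with small $m$ and $p$. Each has many long chains of base states, and each chain stores $\Omega(n)$ independent bits in the order of its elements.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s:=\lfloor n/5\rfloor$, and let $t$ be the largest integer with $9s2^t\le N$. Then $0\le t\le s$ and $s2^t>N/18$. Choose distinct elements $u_h,v_h$ $(1\le h\le t)$, $k_i$ $(1\le i\le s)$, and $a_j,b_j$ $(1\le j\le s)$. Let $U$ be the set of all $u_h$ and $v_h$, and let $T_j:=\{a_1,b_1,\ldots,a_j,b_j\}$. An {\em address} is a set $W\subseteq U$ containing exactly one of $u_h,v_h$ for each $h$.

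Let $M$ assign an element $M(W,i,j)\in\{a_j,b_j\}$ to each address $W$ and each $i,j$. For each $j$ and each $x\in\{a_j,b_j\}$, with $\bar x$ the other element of the pair, take the rules
\begin{itemize}
\item[(R1)] $(\{a_{j-1}\},x)$ and $(\{b_{j-1}\},x)$, if $j\ge2$;
\item[(R2)] $((U\setminus W)\cup\{u_h,v_h\},\,x)$ for all $W$ and $h$, if $j=1$;
\item[(R3)] $((U\setminus W)\cup\{k_i\mid M(W,i,j)=x\}\cup\{\bar x\},\,x)$ for all $W$.
\end{itemize}
Let $\cL_M$ be the antimatroid $\cA(\cR)$ for this set $\cR$. It has $m\le4s+2t2^t+2s2^t\le N$.

For each $W$ and $i$, list the elements of $W$, then $k_i$, and then the pairs $\{a_j,b_j\}$ for $j=1,\ldots,s$, with $M(W,i,j)$ first in each pair. This sequence is feasible. Since no rule has its conclusion outside $T_s$, the antimatroid is proper. For $x\in\{a_j,b_j\}$, let $B(W,i,x)$ be the initial segment ending at $x$. The set $B'(h,x):=\{u_h,v_h\}\cup T_{j-1}\cup\{x\}$ is also a state.

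We claim that every state $X$ containing $x$ contains some $B(W,i,x)$ or $B'(h,x)$. By (R1), $T_{j-1}\subseteq X$. If $X$ contains a pair $\{u_h,v_h\}$, we are done. Otherwise $X\cap U$ lies in an address $W$. Since $X$ contains $a_1$ or $b_1$, (R2) gives $X\cap U=W$. Let $y$ be the first element of $\{a_j,b_j\}$ in a feasible ordering of $X$. By (R3), $X$ contains some $k_i$ with $M(W,i,j)=y$. Then $B(W,i,x)\subseteq X$, proving the claim.

So every base state is a singleton outside $T_s$, a set $B'(h,x)$, or a set $B(W,i,x)$. The claim also shows that every $B(W,i,x)$ is a base state, since it contains no other set of these two forms for the same $x$. For fixed $W$ and $i$, only the longest can be a leaf. Hence
\[
p\le(n-2s)+2ts+s2^t\le9s2^t\le N.
\]

By (R3), the set $W\cup T_{j-1}\cup\{k_i,a_j\}$ is a state if and only if $M(W,i,j)=a_j$. Thus the antimatroids $\cL_M$ realize all $2^d$ membership patterns on these $d:=s^22^t=\Omega(nN)$ sets. Once its random choices are fixed, an algorithm identifies at most $2^{d-2}$ of them within $d-2$ queries. For uniformly random $M$, it therefore asks more than $d-2$ queries with probability at least $2/3-1/4$.
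\end{proof}

The last paragraph shows that the antimatroids with $m\le N$ form a concept class of VC-dimension $\Omega(nN)$. Maass and Tur\'an~\cite{MT} proved that learning a class of VC-dimension $d$ takes $\Omega(d)$ membership and equivalence queries, even with arbitrary hypotheses. This completes the proof of Theorem~\ref{thm:eq}.

\begin{rem}
Let $e=0$ and $2n\le N_1,N_2\le2^{n/5}$. The optimal worst-case number of queries over antimatroids with $m\le N_1$ and $p\le N_2$ lies between
\[
\Omega(N_1+N_2+n\min\{N_1,N_2\})\quad\text{and}\quad O(N_1+N_2+n\min\{N_1,N_2\log n\}).
\]
For the upper bound, alternate between our two algorithms. For the lower bound, combine Theorems~\ref{thm:verify} and~\ref{thm:lower} with two examples, for suitable $t$ and an element $q\notin U$. The rules $(W,q)$, over all addresses $W$, give $m=2^t$ and $p\le2n$. The rules $(\{u_h,v_h\},q)$ give $m=t$ and $2^t\le p\le2^t+n$.
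\end{rem}

\section{Application to educational systems}\label{sec:appl}

In this section the expert makes no errors.

\paragraph{Comparison with the QUERY algorithms.}
The original QUERY is designed for all union-closed families. No algorithm that is correct for all of them can be competitive on learning spaces. The cyclic rules in the next proof are those of a reduction by Bichoupan~\cite{Bi}.

\begin{prop}\label{prop:gap}
For $k\ge2$, there is an antimatroid $\cL$ with $n=3k$ and $m+p\le5k$ such that $2^k$ queries are needed to distinguish it from all other union-closed families. Moreover, $\cK(\cR')=\cL$ implies $|\cR'|\ge2^k$.
\end{prop}
\begin{proof}
Take elements $x_i,u_i,v_i$ with indices modulo $k$. Let $\cL:=\cA(\cR)$, where $\cR$ consists of the $2k$ rules $(\{x_{i-1},u_i\},x_i)$ and $(\{x_{i-1},v_i\},x_i)$. In a feasible ordering, $x_i$ must be preceded by $x_{i-1}$ or by both $u_i$ and $v_i$. So the base states are $\{u_i\}$, $\{v_i\}$, and $\{u_i,v_i,x_i,x_{i+1},\ldots,x_j\}$. Hence $p=3k$.

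Let $Y$ consist of all $x_i$ and exactly one of $u_i,v_i$ for each $i$. Then $Y\notin\cL$, while every proper superset of $Y$ is in $\cL$. Hence $\cL\cup\{Y\}$ is union-closed, and a rule $(A,q)$ can separate it from $\cL$ only if $A=Q\setminus Y$. There are $2^k$ choices of $Y$, and a set $\cR'$ with $\cK(\cR')=\cL$ contains a separating rule for each.
\end{proof}

In particular, no polynomial time algorithm converts $\cR$ into $\cR'$ with $\cK(\cR')=\cA(\cR)$, a question raised in~\cite[Section 3.4]{YHM}.

The revised QUERY of~\cite{YHM} does use the assumption that $\cL$ is an antimatroid, but it takes the undetermined rules in order of increasing size. Let $\cL=2^Q$, so that $m+p=n$. All answers are ``no''. The implicates of $\cA(\{(A,q)\})$ are the rules $(A',q)$ with $A'\supseteq A$, so no answer can be inferred from the earlier ones. The queries $(Q-q,q)$ are all necessary and come last. Thus this algorithm asks all $n2^{n-1}$ queries before $\cL$ is determined, while Algorithm~\ref{algo:main} asks at most $4n$.

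\paragraph{An approximate QUERY algorithm.}
The number $p$ may be exponential in $m$. An educational system, however, mainly needs correct outer fringes at the states that its students visit. A {\em policy} is a randomized polynomial time procedure that selects an element of the current outer fringe, given the states and fringes seen so far. A {\em run} starts at $\emptyset$ and adds the selected element until the fringe is empty, recording all states and fringes. We replace equivalence queries by sampling, as in~\cite{A88,BHO}, and draw the samples from the hypothesis itself.

\begin{cor}
Given a policy, numbers $\varepsilon,\delta\in(0,1/2)$, and an error-free expert, one can find a set $\cP$ of critical rules of $\cL$ such that, with probability at least $1-\delta$, the distributions of runs on $\cA(\cP)$ and on $\cL$ are within total variation distance $\varepsilon$. The number of queries is $O(n(m+1)\varepsilon^{-1}\log((m+1)/\delta))$, and the time is polynomial in this bound, with no NP oracle.
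\end{cor}
\begin{proof}
Simulate a run on $\cH$. Whenever an element $y$ first enters the outer fringe, at a set $X$, probe $(X,y)$. By (F2), $X\in\cL$ as long as all earlier probes have succeeded. If the probe fails, call $\textsc{Repair}(X+y)$ and start again. If all of the at most $n$ probes succeed, then every state of the run is settled, so the run has the same probability on $\cH$ and on $\cL$. Hence the total variation distance is at most the probability that a run fails.

Stop when the $j$-th hypothesis has passed $\lceil\varepsilon^{-1}\ln(2j^2/\delta)\rceil$ runs. A hypothesis with failure probability above $\varepsilon$ does so with probability at most $\delta/(2j^2)$, and these numbers sum to less than $\delta$. By Lemma~\ref{lem:repair}, there are at most $m+1$ hypotheses.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have determined the best competitive ratio for building an antimatroid by Horn queries, up to a constant factor, for every number of elements and every bound on the number of errors. Three questions remain.

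\paragraph{Short rules.}
Our bound charges $O(n)$ queries to every critical rule, however short. Do $O(l\log n+p)$ queries suffice for $e=0$, where $l:=\sum_{(A,q)\in\cR^*}(|A|+1)$?

\paragraph{Short queries.}
Our queries may have large sets $A$, which a teacher would find hard to judge. Suppose that all critical rules, and all queries, are required to have $|A|\le k$. What is the best competitive ratio?

\paragraph{Persistent errors.}
Theorem~\ref{thm:main} counts a repeated wrong answer each time it is given. It does not cover an expert who holds a mistaken opinion indefinitely. Exact identification is then impossible in general, and it remains to find how close to $\cL$ one can come with a comparable number of queries.

\end{document}
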